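\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}
\newcommand{\T}[1]{\textsf{#1}}
\renewcommand*{\qed}{~\hfill$\square$}

\begin{document}

\title{Large Squares Are Drawn, Large Cubes Are Won}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Ultimate Tic-Tac-Toe on $n^d$ Grids When Won Fields Remain Playable}
\institute{}
\maketitle

\begin{abstract}
Ultimate Tic-Tac-Toe can be played on a grid of any side $n$ and dimension $d$. We consider the rule under which won fields remain playable, for which the first player is known to win the $3\times3$ game.

We show that the $n\times n$ game is a draw for every $n\ge7$. In contrast, for $d\ge3$ and $n\ge2000d$ the first player wins, and optimal play takes between $n^{d+1}/6$ and $31n^{d+1}$ moves. In each dimension $d\ge2$, this decides the game for all but finitely many $n$. All our strategies are explicit.
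\end{abstract}

\section{Introduction}

Let $V=\{1,\dots,n\}^d$, and call its elements \emph{cells}. A \emph{line} is a set of $n$ cells indexed by $t=1,\dots,n$, in which each coordinate is constant, equal to $t$, or equal to $n+1-t$, and not all coordinates are constant. Ultimate Tic-Tac-Toe (U3T) on $n^d$ has one \emph{field} for each cell, and each field has one \emph{spot} for each cell. The pair $(i,j)$ denotes spot $j$ of field $i$.

Xavier and Olivia take turns marking free pairs, and Xavier starts. The rules are those of Bertholon, G\'eraud-Stewart, Kugelmann, Lenoir and Naccache~\cite{BGKLN}:
\begin{itemize}
\item After a move $(i,j)$ the opponent must play in field $j$, even if it has been won. If field $j$ is full, the opponent has an \emph{open move} and may choose any free pair. The first move is also open.
\item A field is won, permanently, by the first player to mark a line of spots in it.
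\item The game is won by the first player to win a line of fields. It is drawn if nobody does.
\end{itemize}

A winning strategy for Xavier on $3^2$ was circulating by 2013~\cite{Bre}. It is proved correct in~\cite{BGKLN}, together with the bounds 29 and 43 on the length of optimal play. Diamond~\cite{Dia} proposed random openings to avoid it. George and Janoski~\cite{GJ} studied the symmetries of $n\times n$ boards and asked about three-dimensional versions, under a rule that closes won fields. We know of no earlier determination of the outcome on a grid larger than $3^2$.

Is Xavier's win a consequence of the sending rule, or of the small size of the board? Ordinary tic-tac-toe on $n^d$ is drawn for each fixed $d$ once $n$ is large~\cite{HJ}; see~\cite{GH,Gua} for more on that game. For U3T the answer depends on the dimension.

\begin{theorem}\label{thm:plane}
For every $n\ge7$, U3T on $n^2$ is a draw.
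\end{theorem}

\begin{theorem}\label{thm:space}
For every $d\ge3$ and $n\ge2000d$, Xavier wins U3T on $n^d$. Optimal play takes more than $n^{d+1}/6$ and at most $31n^{d+1}$ moves.
\end{theorem}

The usual tools of positional games do not apply directly. A player generally cannot answer in the field that was just attacked, which defeats pairing within fields. An extra mark changes where one can send the opponent, which defeats strategy stealing. We use instead the fact that consecutive moves form a trail in a balanced directed graph.

\section{Locking the opponent in}\label{sec:lock}

The strategy of~\cite{BGKLN} keeps sending Olivia back to the same few fields. This section develops that idea into a procedure that can be repeated on any grid.

The \emph{reverse} of $(i,j)$ is $(j,i)$, and to \emph{reverse} a move is to answer with that pair. As in~\cite{BGKLN}, $(i,i)$ is a \emph{double}. A cell, or its field, is \emph{fresh} if its double is free, and \emph{spent} otherwise. We write $U$ and $Z$ for the current sets of fresh and spent cells. The \emph{root} is the field in which the latest open move was made.

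\begin{lemma}\label{lem:balance}
Let $\mathrm{out}(c)$ and $\mathrm{in}(c)$ count the free pairs $(c,\cdot)$ and $(\cdot,c)$. If the root is $r$ and the last move was $(\cdot,a)$, then for every cell $c$,
\[
\mathrm{out}(c)-\mathrm{in}(c)=\mathbf 1_{c=a}-\mathbf 1_{c=r}.
\]
A player can be sent to a full field only if it is the root, and then $\mathrm{in}(r)=0$.
\end{lemma}

\begin{proof}
All differences start at zero. A move $(i,j)$ lowers $\mathrm{out}(i)$ and $\mathrm{in}(j)$, so the changes telescope along a trail. If $\mathrm{out}(a)=0$, the formula forces $a=r$. All differences are then zero again when the next trail starts. \qed
\end{proof}

Let $P$ be either player and $Q$ the other. A \emph{couple} consists of two free pairs $(i,j)$ and $(j,i)$ with $i\ne j$. We say that $P$ \emph{has the lock} if all of $U\times U$ is free and one of the following holds.
\begin{itemize}
\item $P$ has an open move, and the free pairs of $Z\times Z$ form couples.
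\item The root $r$ is spent and $Q$ must play in a given spent field. The free pairs of $Z\times Z$ form couples not involving $r$, except that if field $r$ is full there may be one more pair $(k,r)$, called the \emph{exit}.
\end{itemize}
Xavier has the lock on the empty board. The holder of the lock plays as follows.
\begin{itemize}
\item \T{R1}. If $Q$ plays a pair of $Z\times Z$ other than the exit, $P$ reverses it.
\item \T{R2}. With an open move, $P$ \emph{picks} any fresh cell $u$ as the new root. Now, and whenever sent back to $u$ while it is fresh, $P$ plays a free pair $(u,z)$ with $z\in Z$ if there is one, and $(u,u)$ otherwise.
\item \T{R3}. Sent to any other fresh field $x$, $P$ plays a free pair $(x,z)$ with $z\in Z$, using the root $r$ only as a last resort. There is one exception. If $(x,r)$ is the only such pair and field $r$ is full, we say that $Q$ has \emph{named} $x$, and $P$ plays $(x,x)$.
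\end{itemize}

\begin{lemma}\label{lem:lock}
As long as at least two cells are fresh, the holder $P$ of the lock can follow these rules. Player $Q$ has no open move and plays only in spent fields. Picks and names alternate, and:
\begin{enumerate}
\item when $P$ plays the double of a pick $u$, all of $\{u\}\times Z$ is taken;
\item when $x$ is named after a pick $u$, all of $U\times Z$ is taken except $(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The only pairs of $U\times U$ that get played are doubles, so $U\times U$ stays free. It therefore contributes equally to both counts in Lemma~\ref{lem:balance}.

In \T{R3}, it follows that $\{x\}\times Z$ has one more free pair than $Z\times\{x\}$, so $P$ has a move. If $x$ is named, the only free pair between $x$ and $Z$ is $(x,r)$. It becomes the exit, and there is no other exit since $\mathrm{in}(r)=1$. In \T{R2} the two counts are equal, so no free pair joins $u$ and $Z$ when $(u,u)$ is played. Thus the condition on $Z\times Z$ persists, no couple is added to $Z\times Z$, and item~1 holds.

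Every move of $P$ sends $Q$ to a spent field, and never to a full root. By Lemma~\ref{lem:balance} that field is not full. After a pick there is no exit, so play can only lead to a name. After a name, the exit is the only free pair $(\cdot,r)$, so play can only lead to the exit and a new pick.

Finally, when $x$ is named after $u$, we have $\mathrm{in}(u)=1$. So $P$ has played $(y,u)$ for every other fresh $y$, each time as a last resort. This gives item~2. \qed
\end{proof}

In item~2, $P$ may \emph{cash} by playing $(x,u)$ instead of $(x,x)$. This gives up the lock and fills $U\times Z$.

Suppose that Xavier follows the rules from the first move. Then all marks in fresh fields are his, and $Z\times Z$ never contains a couple. By Lemma~\ref{lem:balance}, all spent fields are full whenever a cell is named.

\begin{corollary}\label{cor:complete}
Let Xavier follow \T{R1}--\T{R3} from the first move. Suppose that he is about to pick, that $Z$ contains no line, and that $U$ contains a line. If $Z\cup\{u\}$ contains a line for some cell $u$, then he wins.
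\end{corollary}

\begin{proof}
He picks $u$ and cashes. He wins field $u$ before Olivia plays in it, and then every other field of $U$. Olivia can win only fields of $Z$. \qed
\end{proof}

This already settles some grids, by the classical device of central symmetry (see~\cite{GH}). In particular it answers, for our rule, the question of~\cite{GJ} about $3^3$.

\begin{corollary}\label{cor:odd}
Xavier wins on $3^d$ for all $d\ge2$. For each odd $n\ge3$, he wins on $n^d$ for all sufficiently large $d$.
\end{corollary}

\begin{proof}
He first picks the centre. For $n=3$, the first name is on a line with the centre, and Corollary~\ref{cor:complete} applies.

For general odd $n$, take $d$ so large that every two-colouring of $V$ has a monochromatic line, as the Hales--Jewett theorem~\cite{HJ} allows. If a name brings a line to $n-1$ spent cells, Corollary~\ref{cor:complete} applies. Otherwise he picks the mirror image of the name. Every line then still has at most $n-2$ spent cells. This follows by symmetry, except for a line containing both new cells. That line passes through the centre, so its count is odd, and it is at most $n-1$. Since $V$ is finite, the first case eventually occurs. \qed
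\end{proof}

\section{A drawing strategy in the plane}

Let $d=2$ and $n\ge7$. Hilton and Gergely~\cite{Hil,Ger} proved that for every $n\ge4$ there is a Latin square of order $n$ in which each symbol also occurs once on each of the two diagonals. Hence $V$ splits into $n$ \emph{classes}, each meeting every line exactly once. A field is \emph{blocked} if Olivia holds a whole class of spots in it. Xavier can never win such a field.

We give Olivia's strategy first. She blocks a class of fields if Xavier keeps the lock, and takes the lock over if he does not.

\subsection{Opening}

Let $K$ be the class containing the field of Xavier's first move. As long as he follows \T{R1}--\T{R3}, Olivia divides the game into \emph{visits}. A visit starts when he plays a double $(s,s)$. She then chooses a class $B$ disjoint from $Z$ and fills field $s$, playing the spots of $B$ first. If $s$ is a pick, she keeps a fresh cell of $K$ for last, if there is one, and so names it. If $s$ is a name, she keeps the exit for last. Xavier reverses all her other moves.

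If all fields of $K$ become blocked, Xavier cannot win, and Olivia plays arbitrarily. Until then the first pick and all names lie in $K$, so $|Z\setminus K|\le n-2$ during every visit. This has two consequences: the class $B$ exists, and $Z$ contains no line. All of Xavier's marks are at spent spots, so he wins no field. At his open moves we even have $|Z\setminus K|\le n-3$.

\subsection{Middlegame}

Xavier can depart from \T{R1}--\T{R3} in four ways.
\begin{enumerate}
\item With an open move he plays $(s,t)$, where $s\ne t$. Olivia chooses a class $B$ disjoint from $Z\cup\{s\}$. She plays $(t,t)$, reverses his moves until he plays $(t,s)$, and then plays $(s,s)$.
\item Sent to $x$ during the visit to $s$, he plays $(x,t)$ with $t\ne x$ fresh. If $s$ is the root and $(t,s)$ is free, she first plays $(t,s)$ and reverses his moves until he plays $(s,t)$. In either case she then plays $(t,t)$, reverses his moves until he plays $(t,x)$, and applies \T{R3} in $x$.
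\item Sent to $t$ during the visit to $s$, he plays $(t,t)$ although $t$ is not named. She plays $(t,s)$.
\item He cashes at the end of the visit to $s$. She has an open move.
\end{enumerate}
The reversals are legal, because in the field concerned every free pair other than the awaited one belongs to a couple. In every case Olivia obtains the lock. Indeed $U\times U$ is free, and the only possible free pairs of $Z\times Z$ are an exit and, in case~2 when $s$ is not the root, the couple between $s$ and $t$.

She now follows \T{R1}--\T{R3}. In case~2 her first pick is $x$, unless $x$ has already been named. All her other picks are called \emph{regular}. Keep the current class $B$. Let $D$ consist of $t$ (in cases 1--3), of $s$ unless it was blocked when Xavier departed, and of all later picks and names. From her first regular pick on, the following hold.
\begin{itemize}
\item \T{D1}. Spent fields outside $D$ are blocked, and Xavier has won no fresh field.
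\item \T{D2}. In a fresh field, Xavier has no spot of $B$. In a fresh field outside $B$, he has no spot of $D$.
\end{itemize}
To see this, note that his marks in the remaining fresh fields date from the opening, so they lie at spots that were spent then. These spots contain no line and avoid $B$. Only $s$ can belong to $D$, and if it does, Olivia had sent him from $s$ only to fields of $B$.

The last observation also shows that in case~2, either $s\notin D$ or $x\in B$. At her first regular pick, $D$ contains at most $s$, $t$, $x$ and two names. Hence $|D|\le5$ and $|D\setminus B|\le4$ at that time.

\subsection{Endgame}

The \emph{weight} of a fresh cell of $B$ is the largest number of cells of $D$ on a line through it. At each regular pick Olivia uses the first rule that applies.
\begin{enumerate}
\item If at most one cell of $B$ is fresh, she picks it (or any fresh cell if there is none) and cashes.
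\item If a fresh cell outside $B$ forms a line with $n-1$ cells of $D$, she picks it and cashes.
\item Among the fresh cells of $B$ of weight at most $n-3$, she picks one of largest weight.
\end{enumerate}
There are at most $n$ regular picks. So at most $4n+3<n^2-2$ cells are spent before she cashes, and Lemma~\ref{lem:lock} applies throughout. The next lemma is a counting argument in the manner of the box game~\cite{CE}.

\begin{lemma}\label{lem:weight}
At a regular pick, if at least three cells of $B$ are fresh, they all have weight at most $n-3$. If exactly two are fresh, both have weight at most $n-2$ and one has weight at most $n-3$.
\end{lemma}

\begin{proof}
At the $j$th regular pick, $|D\setminus B|\le j+3$ and at most $n-j+1$ cells of $B$ are fresh. Between two picks, a line whose cell in $B$ stays fresh gains at most one cell of $D$.

Suppose that the first claim fails for the first time at pick $j\le n-2$, on a line $L$. Then $j+3\ge n-2\ge5$, so $j\ge2$. At pick $j-1$ the line $L$ had at least $n-3$ cells of $D$, and hence so did a line $L'$ through the cell picked then. Two lines share at most one cell, so $j+2\ge2n-7$, and in particular $j\ge3$. Likewise the cell picked at $j-2$ lay on a line $L''$ with at least $n-4$ cells of $D$. The three lines are distinct, since they meet $B$ in different cells. Counting $D\setminus B$ at pick $j-1$ gives
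\[
(n-3)+(n-3)+(n-4)-3\le j+2\le n,
\]
which is false for $n\ge7$.

Now let exactly two cells be fresh, so that $j\le n-1$. If $j=1$, their weights are at most $4\le n-3$. Otherwise they were at most $n-3$ at the previous pick, and are now at most $n-2$. If both equal $n-2$, then at the previous pick three lines each had $n-3$ cells of $D\setminus B$. This gives $3n-12\le j+2\le n+1$, which is also false. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plane}]
By Lemma~\ref{lem:weight}, one of the three rules always applies. We claim that $D$ contains no line when Olivia is about to make a regular pick. This is true at first, since $|D|\le5$. When rule~3 is used, no fresh cell completes a line with $D$: cells outside $B$ are excluded by rule~2, and cells of $B$ by their weights. After the pick, every line through the picked cell has at most $n-2$ cells of $D$. So the next name cannot complete a line either.

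Eventually she uses rule~1 or rule~2. Consider $D$ just before that pick, and apply Lemma~\ref{lem:lock} with \T{D1} and \T{D2}. Under rule~1 she blocks every field that was fresh, so Xavier can only ever win fields of $D$. Under rule~2 she wins every field that was fresh and outside $B$, so he can only ever win fields of $D\cup B$. That set contains no line, because $D$ contains none and all weights are at most $n-2$. Hence Olivia does not lose.

Xavier has the lock at the start. He can play the same endgame with the roles exchanged, any class $B$, and $D=\emptyset$. So he does not lose either. \qed
\end{proof}

\section{A winning strategy for Xavier in higher dimension}\label{sec:win}

Let $d\ge3$ and $n\ge2000d$. It is not enough for Xavier to pick the cells of a line one by one. When he picks the last cell but one, Olivia names the last. In that field he lacks the spot he has just picked, and if she wins the field she wins the whole line. Our strategy lets this happen after preparing seven lines at once, and collects fields while she works on the named one.

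We use three facts about the grid.
\begin{itemize}
\item \T{G1}. A set of at most $15n$ cells has more than $n/2$ cells on at most 30 lines, and at least $n-20$ cells on at most 15 lines.
\item \T{G2}. Every set of at most $16n$ cells is disjoint from some line.
\item \T{G3}. Every cell of the line $L_1=\{(t,t,t,4,5,\dots,d):1\le t\le n\}$ lies on at least seven lines. Every cell of a line meeting $L_1$ lies on at most $n/32$ lines.
\end{itemize}
Two lines share at most one cell, so \T{G1} follows from $31n/2-\binom{31}2>15n$ and $16(n-20)-\binom{16}2>15n$. There are $n^{d-1}$ parallel lines, which gives \T{G2}.

For \T{G3}, the seven lines come from moving a nonempty subset of the first three coordinates. Next, group the coordinates of a cell by their distance to $(n+1)/2$. A line through the cell moves coordinates of one group only, and a group of size $m$ accounts for at most $(3^m-1)/2$ lines. A cell of $L_1$ has one group of size 3 or 4, and otherwise singletons. After a move along a line, at most six coordinates are not singletons. The number of lines through the new cell is thus at most $\min\{(3^d-1)/2,\ d+364\}\le62d\le n/32$.

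\subsection{Opening}

Xavier follows \T{R1}--\T{R3}. A fresh cell is \emph{safe} if no line through it has $n-2$ spent cells. In steps 1--3 he picks only safe cells, so no name completes a line. If a name brings a line to $n-1$ spent cells, he wins by Corollary~\ref{cor:complete} and \T{G2}. We assume that this does not happen.

\begin{enumerate}
\item He picks cells of $L_1$ until $n-2$ of them are spent. Let $v$ be one of the other two, and let $L_2,\dots,L_7$ be six more lines through $v$. By our assumption, $v$ is never named.
\item Call a line other than $L_1,\dots,L_7$ \emph{thick} if it has more than $(n+1)/2$ spent cells. A fresh cell other than $v$ is \emph{wanted} if it lies on an $L_i$ with fewer than $n-2$ spent cells, and on no line that was thick at the start of this step. He picks wanted cells as long as there are any, preferring those on thick lines.
\item A \emph{threat} is the fresh cell other than $v$ on a line through $v$ with $n-2$ spent cells. While some line through $v$ or through a threat has no spent cell, he picks a safe cell on it.
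\item He picks $v$.
\end{enumerate}

\begin{lemma}\label{lem:opening}
Steps 1--3 can be carried out with safe picks. They produce between 7 and 15 threats, and the opening spends at most $15n$ cells.
\end{lemma}

\begin{proof}
Steps 1 and 2 use at most $7(n-2)$ picks. While at most $15n$ cells are spent, \T{G1} allows at most 15 threats, so by \T{G3} step~3 uses at most $n/2$ picks. Counting names, at most $15n-28$ cells are spent before $v$. Thus \T{G1} applies throughout.

Before any pick of step~1, at most $n-3$ cells off $L_1$ are spent, so the pick is safe. At the start of step~2, at most $n-2$ cells off $L_1$ are spent. Two thick lines would need more than $(n+1)-3$ such cells, so at most one line is thick. Hence every $L_i$ with fewer than $n-2$ spent cells has a wanted cell, and step~2 ends with at least seven threats.

Let $M\ne L_1,\dots,L_7$ be a line through a wanted cell. When it first becomes thick, it has at most $(n+1)/2+2$ spent cells. The set of wanted cells only shrinks, so every pick since then has been on a thick line. There are at most $6\cdot30$ such picks. So $M$ has at most $(n+1)/2+362<n-2$ spent cells, and wanted cells are safe.

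In step~3 at most 30 fresh cells are unsafe, by \T{G1}, so the required cell exists. \qed
\end{proof}

From now on, fix the set $W$ of threats, the set $S$ of cells spent up to and including $v$, and $R=V\setminus S$. The set $S$ contains no line, and $S\cup\{w\}$ contains one exactly when $w\in W$.

If Olivia's next name is not a threat, Xavier picks a threat and wins by Corollary~\ref{cor:complete}. So suppose that she names $w_1\in W$, and he plays $(w_1,w_1)$. The free pairs are now $(w_1,v)$ and all of $R\times R$ except $(w_1,w_1)$. Xavier holds all of $R\times S$ except $(w_1,v)$. Therefore, \emph{in any field of $R\setminus\{w_1\}$, he completes a line by marking the spot of any threat}.

\subsection{Middlegame}

Xavier now leaves \T{R1}--\T{R3}. He maintains a \emph{thread} $(c_0,\dots,c_m)$ of distinct cells, running from the root $c_0$ to the field $c_m$ in play. The free pairs whose reverse is taken are exactly the pairs $(c_k,c_{k-1})$. At present the thread is $(v,w_1)$.

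A move in $c_m$ is the double, the \emph{retreat} $(c_m,c_{m-1})$, or an \emph{advance}, whose reverse is free. A retreat shortens the thread and an advance extends it. An advance to a cell already on the thread will only be made by Olivia, and is reversed at once unless Xavier can win the game. At an open move, all free pairs other than doubles form couples.

When Olivia must play in a spent field, Xavier \emph{confines} her by reversing all her advances. She must eventually retreat or, if the field is the root, play all its free spots. The following order overrides everything else.
\begin{itemize}
\item \T{O1}. With an open move, Xavier plays the double of a fresh threat, and from then on only confines Olivia.
\end{itemize}

He starts by confining her in $w_1$. Each reversal wins him a field, and a retreat gives him an open move. By step~3 of the opening, the lines that she can complete in $w_1$ are those disjoint from $S\cup W$. Unless she retreats, there is a first move $(w_1,x)$ that gives her $n-2$ spots of such a line $L$. He does not reverse this move. He plays $(x,w_2)$ for another threat $w_2$, and so owns $n-2$ fields of $L$.

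Let $Y$ be the current set of cells of $L$ in whose fields Xavier has not marked a threat. At this point $|Y|=2$.
\begin{itemize}
\item \T{O2}. If $Y=\{y\}$ and Xavier is to move in $y$, he marks a fresh threat there.
\end{itemize}

Fix the set $C$ of \emph{critical} cells. It consists of $x$, the two present cells of $Y$, and all cells of $R$ on lines with at least $n-20$ cells in $S$. Then $W\subseteq C$, and $|C|\le303$ by \T{G1}. A fresh cell is \emph{suitable} if it is a threat or is not critical. Xavier uses three more routines.

\begin{itemize}
\item \emph{Waiting.} Olivia is to move in a fresh field $c$. He reverses her advances to cells that are not suitable. If she advances to a suitable cell $j$, he plays $(j,j)$ and confines her until she retreats to $c$. We then say that she has \emph{yielded}. The routine ends when she retreats from $c$, plays its double, or yields. In the last two cases he is to move in $c$ and one more cell is spent.
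\item \emph{Probing.} From $c$ he advances to a cell $a$, and confines her or waits according to whether $a$ is spent or fresh. If she retreats, he is again to move in $c$. If she doubles or yields, he retreats and she is to move in $c$. In that case the probe is \emph{turned}.
\item \emph{Capturing.} He captures $c$ with $w$ by probing, from $c$, a spent threat $w$ whose field he owns and which is not on the thread. This marks a threat in $c$ and cannot be turned.
\end{itemize}
Whenever he waits, the earlier cells of the thread will be spent or in $C\setminus W$. So a suitable cell is never already on the thread.

After $(x,w_2)$ he continues as follows.
\begin{enumerate}
\item He waits in $w_2$.
\begin{enumerate}
\item If she retreats, he goes to step~3.
\item If she yields, he plays $(w_2,w_2)$, confines her, and goes to step~3.
\item If she doubles, he probes a fresh threat $w_3$, which wins field $w_2$. If the probe is turned, he confines her in $w_2$ and goes to step~3. Otherwise he retreats to $x$ and goes to step~2.
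\end{enumerate}
\item He waits in $x$, but captures with $w_2$ any cell of $Y$ to which she advances, before reversing.
\begin{enumerate}
\item If she retreats, he goes to step~4. If she yields, he goes to step~3.
\item If she doubles, he retreats to $w_1$. He reverses $(w_1,w_2)$ if she plays it. If she retreats, he has an open move. Otherwise she advances to a fresh cell $a$. He captures $a$ with $w_2$ if $(a,w_2)$ is free. He then plays $(a,a)$, confines her, and goes to step~4.
\end{enumerate}
\item He is to move in the fresh field $x$. He plays $(x,x)$ and confines her until she retreats to $w_1$.
\item He is to move in $w_1$. He plays $(w_1,v)$, which wins that field and gives Olivia an open move.
\end{enumerate}

\subsection{Endgame}

Xavier now forces Olivia either to send him to the fields of $Y$ or to give him an open move. One more order applies, except in step~5 below.
\begin{itemize}
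\item \T{O3}. If $|Y|=2$ and Olivia advances to $y\in Y$ from a field other than $w_1$, he captures $y$ with $w_1$ before reversing.
\end{itemize}
A \emph{round} starts with each open move of Olivia. Let $i$ be its root. Xavier begins at step 1, 2 or 4, treating her open move as the first move of the routine named there.

\begin{enumerate}
\item If $i$ is spent, he confines her until $i$ is full, and a new round starts.
\item If $i$ is fresh and not in $Y$, he waits. If she yields, he plays $(i,i)$ and confines her. If she doubles, he goes to step~3.
\item He probes all free spots of $i$ outside $Y$, beginning with a fresh threat if he does not own $i$. If a probe is turned, he stops probing and confines her in $i$. Otherwise only the spots of $Y$ remain. If $Y=\{y\}$, he plays $(i,y)$ and waits. If $|Y|=2$, he goes to step~5.
\item If $i\in Y$, he waits until she doubles or yields. Unless \T{O2} applies, he probes a fresh threat, so that $i$ leaves $Y$. If she had doubled, this is the first probe of step~3. If she had yielded and the probe is turned, he goes to step~2. If she had yielded and it is not turned, he plays $(i,i)$ and confines her.
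\item Here $i$ has just two free spots $y_1,y_2$. He probes $y_2$, and during this probe he counts \emph{every} fresh cell other than $y_1$ as suitable.
\begin{enumerate}
\item If the probe is turned, she must play $(i,y_1)$. He captures $y_1$ with $w_1$, plays $(y_1,y_1)$ and confines her.
\item Otherwise he plays $(i,y_1)$ and waits as usual. If she yields, he plays $(y_1,y_1)$ and confines her. If she doubles, he probes a fresh threat, which wins $y_1$. If this probe is turned, he confines her in $y_1$. If not, he retreats to the full field $i$, and a new round starts with $Y=\{y_2\}$.
\end{enumerate}
\end{enumerate}

\section{Strategy analysis}

We argue as long as at most 20 cells of $R$ are spent. The proof of Corollary~\ref{cor:win} shows that this limit is never reached. Call a field of $R\setminus\{w_1\}$ \emph{intact} if Olivia has made no move in it after its double was played. Fresh fields are intact.

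\begin{lemma}\label{lem:intact}
In an intact field Olivia has fewer than $n$ marks, none of them at a fresh threat. If a fresh threat exists, then \T{O1} gives Xavier a line of fields, and so does \T{O2}.
\end{lemma}

\begin{proof}
Her marks in an intact field were all made while he was waiting. They lie at critical cells or at spent cells of $R$, so there are at most 323 of them. An advance to a fresh threat spends that threat at once, and she never retreats from a fresh field to a fresh threat. This proves the first claim. So in an intact field, the spot of a fresh threat is either his already, or free and winning for him.

Under \T{O1} with the threat $w$, all pairs $(\cdot,w)$ get taken. He therefore wins all fresh fields, and these contain a line by \T{G2}.

For \T{O2}, the fields of $Y$ stay intact with one exception, namely after a yield in step~5(b) of the endgame. In that case $|Y|=2$ until \T{O1} takes over. \qed
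\end{proof}

Consider the following properties of the position at the start of a round.
\begin{itemize}
\item \T{P1}. Every $y\in Y$ is fresh, and $(c,y)$ is free for every fresh $c\ne y$.
\item \T{P2}. If $|Y|=2$, Olivia has no mark in the fields of $Y$.
\item \T{P3}. Xavier owns the field of every spent critical cell.
\item \T{P4}. At least $|Y|+2$ threats are fresh.
\end{itemize}

\begin{lemma}\label{lem:start}
Olivia wins no critical field in the middlegame. Unless Xavier obtains a line of fields, \T{P1}--\T{P4} hold at the start of the first round.
\end{lemma}

\begin{proof}
After $(w_1,x)$ she plays in $w_1$ only in step~2(b). The spots $w_2$ and $v$ lie on no line available to her there, so she reaches at most $n-1$ spots of such a line.

Next consider the other spent critical cells. Xavier owns $x$. His own double wins the field of any threat. If she plays the double of $w_2$, his next move $(w_2,w_3)$ wins that field. If she plays the double of $w_3$, his retreat $(w_3,w_2)$ wins it. In step~2(b), if $(a,w_2)$ is not free, then either it is his or it was her retreat from $a=w_3$. So he owns $a$ once he has played its double. With Lemma~\ref{lem:intact}, this gives the first claim and \T{P3}.

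She never plays in a field that is still in $Y$, and such a field stays fresh. The fresh fields in which she plays are among $w_2$, $w_3$ and $x$. An advance to $y\in Y$ from $w_2$ or $w_3$ is reversed, and one from $x$ leads to a capture. Either way $y$ leaves $Y$. This gives \T{P1} and \T{P2}.

In every branch, at most one threat other than $w_1$ and $w_2$ is spent. Since $|W|\ge7$, \T{P4} holds. \qed
\end{proof}

\begin{lemma}\label{lem:round}
If \T{P1}--\T{P4} hold at the start of a round, then Xavier can follow the strategy. Either he obtains a line of fields, or the round ends as in step~1 or at the end of step~5(b), and \T{P1}--\T{P4} hold again.
\end{lemma}

\begin{proof}
First, a fresh threat always exists. Before \T{O1}, threats are spent only by the double of $i$, by yields, and in turned probes. A round beginning at step~2 spends at most two of them. A round beginning at step~4 spends at most one if $|Y|=1$. If $|Y|=2$ it spends at most three: one by a yield, one in a turned probe, and one afterwards, since $i\notin W$. So \T{P4} suffices. By Lemma~\ref{lem:intact}, all prescribed probes of fresh threats are legal. By \T{P2} and \T{P3}, so are the captures.

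Step~1 spends no cell and takes no pair between fresh cells, and Olivia plays only in spent fields. It therefore preserves all four properties.

Now let $i$ be fresh. By \T{P1}, each pair $(i,y)$ with $y\in Y\setminus\{i\}$ is initially free. If Olivia plays it before step~5, then \T{O2} or \T{O3} removes $y$ from $Y$. Consequently, whenever Xavier confines her in $i$ in steps 2--4, she must send him to every remaining cell of $Y$, and he completes $L$. If step~3 ends with $Y=\{y\}$, a retreat from $y$ triggers \T{O1}, while a double or a yield triggers \T{O2}. In step~5, every branch except the last ends with her retreat $(y_1,i)$ to a full field, which triggers \T{O1}, unless he has already won.

In the last branch of step~5(b), the round has spent only $i$ and $y_1$. Xavier owns both, and $y_1\notin W$. Hence \T{P3} and \T{P4} hold, and \T{P2} is vacuous. The cell $y_2$ is still fresh. It remains to check the pairs $(c,y_2)$ with $c$ fresh.
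\begin{itemize}
\item Xavier has not played such a pair, since from $y_2$ she advanced only to spent cells and to $y_1$.
\item Olivia has not played one before step~5, because of \T{O3}. During step~5 she could have done so only from the probed threat, and then \T{O2} would have applied.
\end{itemize}
So \T{P1} holds. \qed
\end{proof}

\begin{lemma}\label{lem:noloss}
Olivia never obtains a line of fields.
\end{lemma}

\begin{proof}
We first show that she wins at most one critical field, and that it is not a threat. By Lemmas~\ref{lem:intact} and~\ref{lem:start}, she could only win it while confined there during the endgame. By \T{P3}, its cell was spent in the same round.

Suppose that she played its double herself. Then either Xavier owns the field after his next move, or he retreats from it in a turned probe. In the second case he never sends her there again. Indeed, after a turned probe he makes further probes other than captures only via step~4, and there the pair from $i$ to that field is already taken.

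Suppose that Xavier played its double. Then it is not a threat, or he would have won it. The only critical fields in which he plays the double without owning them afterwards are:
\begin{itemize}
\item the root, after a yield in step~2;
\item the cell to which she yields from $y_2$ in step~5;
\item the cell $y_1$, after a yield in step~5(b).
\end{itemize}
These cases exclude each other, and each occurs only in the last round.

Now suppose that she wins a line of fields. All its cells are spent, so at least $n-20$ lie in $S$ and the others are critical. Since $S$ contains no line, exactly one of its cells lies outside $S$. That cell is a threat, a contradiction. \qed
\end{proof}

\begin{corollary}\label{cor:win}
For $d\ge3$ and $n\ge2000d$, the strategy of Section~\ref{sec:win} wins.
\end{corollary}

\begin{proof}
A round with a fresh root is followed by another round only if it lowers $|Y|$ from 2 to 1. So there are at most two such rounds. Each spends at most five cells, and the middlegame spends at most five including $w_1$. The limit of 20 is therefore never reached. The game is finite, so by Lemmas~\ref{lem:start} and~\ref{lem:round} Xavier obtains a line of fields. By Lemma~\ref{lem:noloss} he is the first to do so. \qed
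\end{proof}

\section{Results on an optimal winning strategy}

The next two lemmas complete the proof of Theorem~\ref{thm:space}. Put $N=n^d$.

\subsection{Upper bound}

\begin{lemma}
For $d\ge3$ and $n\ge2000d$, Xavier can win within $31nN$ moves.
\end{lemma}

\begin{proof}
Under his strategy, every move $(i,j)$ has $i$ or $j$ critical or eventually spent. There are at most $15n+323$ such cells, and each occurs in at most $2N$ pairs. \qed
\end{proof}

\subsection{Lower bound}

Olivia can delay by spreading Xavier's marks evenly, an idea used on $3^2$ in~\cite{BGKLN}.

\begin{lemma}
For $n\ge8$, Olivia can prevent Xavier from winning any field during the first $\lfloor nN/6\rfloor$ moves.
\end{lemma}

\begin{proof}
Among the free spots of her field, she always plays one whose own field has the fewest marks of Xavier. With an open move she does this in any field that is not full. Call a field \emph{loaded} if he has at least $n/2$ marks in it. At each of her moves in this period he has at most $nN/12$ marks, so at most $N/6$ fields are loaded.

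If she sends him from $c$ to a loaded field, then all free spots of $c$ lead to loaded fields, so $c$ holds at least $5N/6$ marks. There are at most $n/5$ such fields $c$, and each sends him to a given field at most once. By Lemma~\ref{lem:balance}, open moves after the first come from distinct full fields, so there are at most $n/6$ of them. In any field he therefore has fewer than $n/2+1+n/5+n/6\le n$ marks. \qed
\end{proof}

\section{Conclusion}

When won fields remain playable, the first player's win on $3\times3$ disappears on all square boards of side at least 7. It returns on large boards in every dimension from 3 on, where ordinary tic-tac-toe is drawn, and optimal play then takes $\Theta(n^{d+1})$ moves.

We have not settled the squares of side 4, 5 and 6. For $d\ge3$ and $4\le n<2000d$ we have only Corollary~\ref{cor:odd}, and we made no attempt to optimise the constant 2000. Our strategies rely on sending the opponent to won fields, so they do not apply to the variant in which such fields are closed.

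\end{document}
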